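# INEQUALITIES AND EXTREMAL LAWS FOR RANDOM SIMPLICES UNDER A MOMENT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_0,\dots,X_k$ be i.i.d. random $n$-vectors, $1\le k\le n$, and let vol be the $k$-dimensional volume of the simplex they span. We maximize $(E\,\mathrm{vol}^\beta)^{1/\beta}$ subject to $E\|X_0\|^2\le1$, for every exponent $-(n-k+1)<\beta<2$, taking the geometric mean when $\beta=0$. The maximizing law is unique. It is (1) uniform on the unit sphere if $n+\beta\ge 2+2/k$, and (2) a dilate of the law with density proportional to $(1-\|x\|^2)^{1/k-(n+\beta)/2}$ on the unit ball otherwise. The case $k=\beta=1$ is the theorem of Buja, Logan, Reeds and Shepp, and the case $k=1$ is known from later work on Riesz energies.

When $n+\beta>2$, we also find all $q>\max(\beta,0)$ for which the sphere is optimal under the constraint $E\|X_0\|^q\le1$. The proofs combine an inequality of Alexandrov–Fenchel type with an exact formula for the simplex potential of a beta distribution.

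*AMS subject classifications.* Primary 60E15; secondary 60D05, 31B15, 52A40.

*Key words and phrases.* Maximal expected distance, random simplex, beta distribution, potential theory, Alexandrov–Fenchel inequality.

## 1. Introduction

**1.1. Overview.** Buja, Logan, Reeds and Shepp (1994) found the law on $\mathbb R^n$ that maximizes $E\|X-Y\|$ for i.i.d. $X,Y$ with $E\|X\|^2\le 1$. It is uniform on an interval for $n=1$, has a density on a disc for $n=2$, and is uniform on the sphere for $n\geq3$. A distance is the volume of a one-dimensional simplex. We solve the corresponding problem for simplices of every dimension and for all powers of the volume for which it is nondegenerate.

Let $\Delta(x_0,\dots,x_k)$ be $k!$ times the $k$-dimensional volume of the simplex with vertices $x_0,\dots,x_k$. For i.i.d. $X_0,\dots,X_k$ with law $\mu$, put

$$V(\mu)=\big(E\,\Delta(X_0,\dots,X_k)^\beta\big)^{1/\beta}.\tag{1.1}$$

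For $\beta=0$ this means $\exp E\log\Delta$. We set $V=0$ if $\beta<0$ and the moment is infinite, or if $\beta=0$ and $E\log\Delta=-\infty$. Unless otherwise stated,

$$1\le k\le n,\qquad m=n-k+1,\qquad -m<\beta<2,\qquad b=\beta/2.\tag{1.2}$$

For $h>n/2$, let $\mathcal B_{n,h}$ be the law with density proportional to $(1-\|x\|^2)^{h-n/2-1}$ on the unit ball of $\mathbb R^n$. Let $\mathcal B_{n,n/2}=\sigma$ be the uniform law on the unit sphere. In both cases the second moment is $n/(2h)$.

**THEOREM 1.1.** *Assume (1.2), and let $h=\max(n/2,\ 1+1/k-b)$. Among all laws with $E\|X\|^2\le1$, the unique maximizer of $V$ is the dilate of $\mathcal B_{n,h}$ by the factor $R=(2h/n)^{1/2}$. That is:*

*(i) if $n+\beta\ge2+2/k$, it is $\sigma$;*

*(ii) if $n+\beta<2+2/k$, it has density proportional to $(R^2-\|x\|^2)^{1/k-(n+\beta)/2}$ on $\|x\|<R$.*

*With $D=k(h+b-1)$, the maximum is*

$$M=R^{k}\left[\left(\frac{\Gamma(h)}{\Gamma(h+b)}\right)^{k+1}\frac{\Gamma(h+b+D)}{\Gamma(h+D)}\prod_{j=m}^n\frac{\Gamma(j/2+b)}{\Gamma(j/2)}\right]^{1/\beta},\tag{1.3}$$

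*understood as a limit when $\beta=0$.*

For $k=\beta=1$ we have $h=\max(n/2,3/2)$, and the three cases of the 1994 theorem are recovered. The second result says how far the sphere survives when the constraint is changed.

**THEOREM 1.2.** *Assume (1.2), $N=n+\beta-2>0$ and $q>\max(\beta,0)$. Then $\sigma$ maximizes $V$ subject to $E\|X\|^q\le1$ if and only if $q\ge q_*$, and it is then the only maximizer. Here*

$$q_*=\begin{cases}\dfrac{k\beta}{k+1}\,\dfrac{\Lambda}{\Lambda-1},&N\ge \dfrac2k,\\[2mm] 2+\dfrac{(2-\beta)(2-kN)}{(k+1)N-2},&\dfrac2{k+1}<N<\dfrac2k,\\[2mm] \infty,&N\le\dfrac2{k+1},\end{cases}\tag{1.4}$$

*where*

$$\Lambda=\frac{\Gamma(n/2)\,\Gamma(n/2+b+kN/2)}{\Gamma(n/2+b)\,\Gamma(n/2+kN/2)}.$$

*The first line of (1.4) is understood as a limit when $\beta=0$.*

For $k\ge2$ the functional is no longer quadratic in $\mu$, and its Euler–Lagrange equation is nonlinear. We proceed in two steps. Section 2 gives an inequality which makes the first-order condition sufficient. Section 3 computes the first variation at $\mathcal B_{n,h}$. It turns out to depend on $\|x\|^2$ through a function whose derivative is a positive multiple of

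$$t\mapsto E(1-tB)_+^{D-1},\qquad D=k(h+b-1),$$

where $B$ is a beta variable whose law depends only on $n$ and $\beta$. This derivative is nonincreasing when $D\ge1$ and constant on $[0,1]$ when $D=1$. These two facts give the two cases of Theorem 1.1 (Sections 4 and 5). Section 6 proves Theorem 1.2, and Section 7 supplies the equality case needed for uniqueness.

**1.2. Background and earlier work.** The problem for $k=\beta=1$ describes the output of multidimensional scaling on uninformative data. It was solved independently by Mattner (1993), and for $n=1$ it goes back to Plackett (1947).

For $k=1$ and general $\beta$, the problem is equivalent by scaling to minimizing a Riesz energy with quadratic attraction. Its solution was obtained in stages by Caffarelli and Vázquez (2011), Carrillo and Shu (2023), Frank (2022) and Frank and Matzke (2023). The last paper contains Theorem 1.1 for $k=1$. Theorem 1.2 for $k=1$ is due to Chafaï, Matzke, Saff, Vu and Womersley (2024). Further explicit solutions, all for interactions between pairs of points, appear in Shu (2025), Frank et al. (2025) and Byun, Forrester, Majumdar and Schehr (2026). The new content of our theorems is the range $k\ge2$.

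Moments of simplex volumes are established measures of multivariate scatter; see Oja (1983) and Koshevoy and Mosler (1997). Pronzato, Wynn and Zhigljavsky (2016) study the measures that maximize them and obtain information about their supports. Bilyk et al. (2023) treat $\beta=2$, on the sphere and also, for $k=n$, under our second-moment constraint. They leave $0<\beta<2$ open even for laws confined to the sphere. Our concern is the radial freedom that a moment constraint allows, and the transition it produces.

The mechanism behind Section 2 is known. For $\beta=1$ it is the Alexandrov–Fenchel inequality for zonoids; see Breiding, Bürgisser, Lerario and Mathis (2022). For $0<\beta<2$, parallelepipeds and finitely supported laws, the log-concavity is Corollary 1.8 of Anari, Liu, Oveis Gharan and Vinzant (2019); see also Brändén and Huh (2020). For $\beta\le0$ we use positive definiteness in two of the variables, as in Bilyk et al. (2022). We prove the form we need. The decomposition of a beta simplex in Section 3 is due to Miles (1971) and Ruben and Miles (1980), and the moment in brackets in (1.3) is Miles's.

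**1.3. Relevance of the results.** For expected volumes ($\beta=1$), the exceptional behavior in low dimensions is peculiar to distances: the sphere is optimal for all $2\le k\le n$. For triangles in the plane, the circle is optimal exactly when $\beta\ge1$. The planar law of the 1994 theorem reappears at $\beta=0$, where it maximizes the expected logarithm of the area. Case (ii) occurs for $k=1,2,3$ and never for $k\ge4$. For $n=3$ and $\beta=1$, the thresholds in (1.4) are $2$, $16/9$ and $48/29$ for segments, triangles and tetrahedra.

When $k=n$, apply Theorem 1.1 to $(n\Sigma)^{-1/2}(X-EX)$, where $\Sigma$ is the covariance matrix. This gives an affine invariant form of Plackett's inequality.

**COROLLARY 1.3.** *If $k=n$, $-1<\beta<2$ and $\Sigma$ is finite and nonsingular, then*

$$V(\mu)\le M\,n^{n/2}(\det\Sigma)^{1/2}.$$

*Equality holds exactly for the nonsingular affine images of the law in Theorem 1.1.*

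For example, a random triangle in the plane has expected area at most $(3/\pi)(\det\Sigma)^{1/2}$. Since $E\Delta^2=(n+1)!\det\Sigma$ for $k=n$, the corollary also solves the least squares problem $E(\Delta-1)^2=\min$, the volume analogue of null scaling. We do not solve that least squares problem for $1<k<n$, nor do we identify the maximizer for general $q<q_*$.

## 2. Inequalities and definiteness preliminaries

Put $w(r)=r^\beta/\beta$ for $\beta\ne0$ and $w(r)=\log r$ for $\beta=0$. Call a finite measure *admissible* if it has a finite moment of some order greater than $\max(\beta,0)$. For admissible laws let

$$J(\mu_0,\dots,\mu_k)=\int w(\Delta)\,d\mu_0\cdots d\mu_k\in[-\infty,\infty),\qquad V(\mu_0,\dots,\mu_k)=w^{-1}\big(J(\mu_0,\dots,\mu_k)\big).$$

We extend $J$ multilinearly to signed measures when the integral converges absolutely. We write $\mu[j]$ for $j$ copies of $\mu$, and $J(\mu)=J(\mu[k+1])$. Since $w$ is increasing, maximizing $J$ is the same as maximizing $V$.

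The first lemma is classical.

**LEMMA 2.1.** *Let $\nu\neq0$ be a finite signed measure on a Euclidean space, with total mass zero and with $w(\|x-y\|)$ integrable for $|\nu|\otimes|\nu|$. Then $\iint w(\|x-y\|)\,d\nu\,d\nu<0$.*

PROOF. We have

$$w(r)-w(1)=\frac1{2\Gamma(1-b)}\int_0^\infty(e^{-\lambda}-e^{-\lambda r^2})\lambda^{-b-1}\,d\lambda .$$

The integrand has constant sign in $\lambda$, so Fubini's theorem applies. Gaussian kernels are strictly positive definite. □

For the rest of this section $k\ge2$. The next lemma is the local-to-global principle of Oppenheim (2018), with the proof of Shenfeld and van Handel (2019).

**LEMMA 2.2.** *Let $T$ be a symmetric $r$-linear form on $\mathbb R^l$ with strictly positive coefficients. Suppose that every bilinear form $T(\cdot,\cdot,e_{i_3},\dots,e_{i_r})$ has at most one positive eigenvalue. Then so does $T(\cdot,\cdot,p_3,\dots,p_r)$, for all nonnegative vectors $p_3,\dots,p_r$.*

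PROOF. We use induction on $r$, the case $r=2$ being trivial. By continuity we may take the vectors strictly positive. Put $p=p_3$ and $S(x,y,z)=T(x,y,z,p_4,\dots,p_r)$. By induction, $S(\cdot,\cdot,e_i)$ has at most one positive eigenvalue. Hence

$$S(x,p,e_i)^2\ge S(x,x,e_i)\,S(p,p,e_i)\qquad\text{for all }x.$$

Define $(Lx)_i=p_iS(x,p,e_i)/S(p,p,e_i)$, and use the inner product with weights $S(p,p,e_i)/p_i$. Then $\langle Lx,y\rangle=S(x,y,p)$, so $L$ is self-adjoint, and

$$\langle Lx,Lx\rangle\ge\sum_ip_iS(x,x,e_i)=\langle Lx,x\rangle .$$

Thus $L$ has no eigenvalue in $(0,1)$. Its entries are positive and $Lp=p$. By the Perron–Frobenius theorem, $1$ is its largest eigenvalue and is simple. □

**THEOREM 2.3.** *For admissible laws $\mu,\mu'$, the numbers $a_j=V(\mu[j],\mu'[k+1-j])$ satisfy*

$$a_j^2\ge a_{j-1}a_{j+1},\qquad a_j^{k+1}\ge a_0^{k+1-j}a_{k+1}^{\,j},\qquad 1\le j\le k.\tag{2.1}$$

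*If $\beta>0$, $\rho$ is a list of $k-1$ admissible laws and $|\nu|$ is admissible, then*

$$J(\nu,\mu,\rho)^2\ge J(\nu,\nu,\rho)\,J(\mu,\mu,\rho).\tag{2.2}$$

PROOF. For $0<\varepsilon\le1$, let $\Delta_\varepsilon(x_0,\dots,x_k)$ be the value of $\Delta$ at the lifted points $(x_i,\sqrt\varepsilon\,e_i)\in\mathbb R^n\times\mathbb R^{k+1}$. Thus

$$\Delta_\varepsilon^2=\det\big(\langle x_i-x_0,x_j-x_0\rangle+\varepsilon(1+\delta_{ij})\big)_{i,j=1}^k .$$

This kernel is symmetric, continuous and bounded away from zero. It is at most $\prod_i(2+\|x_i\|^2)^{1/2}$, and it decreases to $\Delta$ as $\varepsilon\downarrow0$. Define $J_\varepsilon$ and $V_\varepsilon$ with $\Delta_\varepsilon$ in place of $\Delta$.

Fix $z=(z_2,\dots,z_k)$. Let $\xi(x)$ be the perpendicular from the affine hull of the lifted points $z_i$ to the point $(x,0)$. Put $r=(\|\xi\|^2+\varepsilon)^{1/2}$ and $v=\xi/r$. The two remaining vertices have perpendiculars $\xi(x)+\sqrt\varepsilon e_0$ and $\xi(y)+\sqrt\varepsilon e_1$, so

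$$\Delta_\varepsilon(x,y,z)=\Delta_\varepsilon(z)\,r(x)\,r(y)\big(1-\langle v(x),v(y)\rangle^2\big)^{1/2}.\tag{2.3}$$

Here $\Delta_\varepsilon(z)$ refers to the lifted simplex of dimension $k-2$, and equals $1$ if $k=2$. Now

$$w(\sqrt{1-s})=w(1)-\sum_{j\ge1}c_js^j,\qquad c_j=\frac{(1-b)_{j-1}}{2\,j!}>0 .$$

Write $T_j(\nu)=\int r^\beta v^{\otimes2j}\,d\nu$, and let $\delta_z$ be the list of point masses at the $z_i$. For $\beta\neq0$ we obtain

$$J_\varepsilon(\nu,\nu',\delta_z)=\Delta_\varepsilon(z)^\beta\Big[\frac{T_0(\nu)T_0(\nu')}{\beta}-\sum_{j\ge1}c_j\langle T_j(\nu),T_j(\nu')\rangle\Big].\tag{2.4}$$

For $\beta=0$ and $\nu$ of total mass zero we obtain

$$J_\varepsilon(\nu,\nu',\delta_z)=\nu'(\mathbb R^n)\int\log r\,d\nu-\sum_{j\ge1}c_j\langle T_j(\nu),T_j(\nu')\rangle .\tag{2.5}$$

We claim that for every list $\rho$ of $k-1$ admissible laws,

$$V_\varepsilon(\mu,\mu',\rho)^2\ge V_\varepsilon(\mu,\mu,\rho)\,V_\varepsilon(\mu',\mu',\rho).\tag{2.6}$$

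If $\beta<0$, the form (2.4) is negative semidefinite, and it remains so after integration over $z$. Then (2.6) is the Cauchy–Schwarz inequality raised to the negative power $1/\beta$. If $\beta=0$, integrate (2.5) with $\nu=\nu'=\mu-\mu'$.

If $\beta>0$, the form (2.4) has at most one positive eigenvalue on the measures carried by any finite set. Lemma 2.2 then gives (2.2) for $J_\varepsilon$ and finitely supported measures. Push general measures forward by finite-valued maps $\pi_l$ with $\pi_l(x)\to x$ and $\|\pi_l(x)\|\le\|x\|$. Dominated convergence gives (2.2) for $J_\varepsilon$ in general. This proves (2.6), and letting $\varepsilon\downarrow0$ proves (2.2).

By (2.6), the regularized numbers $a_j$ form a positive, finite, log-concave sequence. They therefore satisfy (2.1), and monotone convergence completes the proof. □

**REMARK.** The range of $\beta$ in (1.2) cannot usefully be enlarged. For $\beta=2$, $V$ depends only on the covariance matrix. For $\beta>2$, a mass $\eta$ placed at distance of order $\eta^{-1/2}$ shows that the supremum is infinite. For $\beta\le-m$, every law has $E\Delta^\beta=\infty$. Indeed, by (2.3) with $\varepsilon=0$, this moment involves a Riesz energy of order at least $m$ on a projective space of dimension $m$ (on $\mathbb R^m$ if $k=1$), and all such energies are infinite.

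## 3. Derivation of the radial potential

We first compute the ordinary potential of a beta law. Throughout, $(x)_+^{D-1}$ means $x^{D-1}$ for $x>0$ and $0$ otherwise.

**LEMMA 3.1.** *Let $D>0$ and $c=D+1-b\ge m/2$. Let $P\sim\mathcal B_{m,c}$ and $B_m\sim\mathrm{Beta}(1-b,\,m/2+b)$. For every $y\in\mathbb R^m$, with $t=\|y\|^2$,*

$$Ew(\|y-P\|)-Ew(\|P\|)=\frac Dm\,E\|P\|^\beta\int_0^tE(1-sB_m)_+^{D-1}\,ds .\tag{3.1}$$

*In particular, the left side is finite and continuous.*

PROOF. Denote the left side by $\psi(t)$ and the integral on the right by $\psi_0(t)$. We have $\psi_0(t)=E[(1-(1-tB_m)_+^D)/(DB_m)]$, which is continuous and $O(t)$.

Let $G$ be a gamma variable of shape $c$, independent of $P$ and $B_m$. Then $Z=\sqrt G\,P$ has density $\pi^{-m/2}e^{-\|z\|^2}$. By homogeneity,

$$E\,G^b\psi(t/G)=Ew(\|y-Z\|)-Ew(\|Z\|),$$

with absolute convergence.

The variable $\|y-Z\|^2$ is gamma of shape $m/2+j$, where $j$ is Poisson with mean $t$. So $Ew(\|y-Z\|)=e^{-t}\sum_jw_jt^j/j!$, where $w_j$ is the mean of $w(\sqrt{\cdot})$ under the gamma law of shape $m/2+j$. Direct calculation gives, also for $\beta=0$,

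$$w_{j+1}-w_j=\frac{\Gamma(m/2+b+j)}{2\Gamma(m/2+1+j)}=\kappa\,E(1-B_m)^j,\qquad\kappa=\frac{\Gamma(m/2+b)}{m\,\Gamma(m/2)}.$$

Differentiating the Poisson series and integrating again, we get

$$E\,G^b\psi(t/G)=\kappa\int_0^tEe^{-sB_m}\,ds .$$

On the other hand, $c+b-2=D-1$, so

$$E\,G^b\psi_0(t/G)=\frac1{\Gamma(c)}\int_0^tE\int_0^\infty(r-sB_m)_+^{D-1}e^{-r}\,dr\,ds=\frac{\Gamma(D)}{\Gamma(c)}\int_0^tEe^{-sB_m}\,ds .$$

Up to the factor $t^{D+1}/\Gamma(c)$, the quantity $E\,G^b\psi(t/G)$ is the Laplace transform of $r^D\psi(1/r)$, and likewise for $\psi_0$. Hence $\psi=(\kappa\Gamma(c)/\Gamma(D))\psi_0$ almost everywhere. The constant agrees with (3.1), because

$$E\|P\|^\beta=\frac{\Gamma(m/2+b)\Gamma(c)}{\Gamma(m/2)\Gamma(D+1)}.$$

It remains to remove the exceptional set. For $\beta>0$ both sides are continuous. For $\beta\le0$ the potential is upper semicontinuous, and therefore finite everywhere. Since $\beta>-m$, the averages of $w(\|\cdot-p\|)$ over small balls centered at $y$ are bounded by a constant times $1+|w(\|y-p\|)|$, uniformly in $\|p\|\le1$. By dominated convergence, the potential is the limit of its ball averages at every point. □

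Now let $X_1,\dots,X_k$ be i.i.d. with law $\mathcal B_{n,h}$, $k\ge2$. Let $H$ be the $m$-dimensional linear subspace orthogonal to their affine hull. Let $P\in H$ be the point of that hull nearest the origin, and let $\Pi_H$ be the orthogonal projection onto $H$.

**LEMMA 3.2** (Miles; Ruben and Miles). *The subspace $H$ is uniformly distributed. Given $H$, the point $P$ has law $\mathcal B_{m,\,k(h-1)+1}$ in $H$. Moreover,*

$$\Delta(X_1,\dots,X_k)=(1-\|P\|^2)^{(k-1)/2}\,Y,$$

*where $Y$ is independent of $(H,P)$.*

PROOF. Let $h>n/2$ and $a=h-n/2-1$. The affine Blaschke–Petkantschin formula [Schneider and Weil (2008), Theorem 7.2.7] writes Lebesgue measure on $(\mathbb R^n)^k$ as a constant times $\Delta^m\,dx_1\cdots dx_k\,dp\,dH$, with $p\in H$ and $x_i\in p+H^\perp$. Substitute $x_i=p+(1-\|p\|^2)^{1/2}y_i$. The joint density factors into a function of the $y_i$ and the power $(1-\|p\|^2)^{ka+(k-1)(n+1)/2}$, which is the assertion.

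The case $h=n/2$ follows by weak convergence. Indeed, $(H,P,Y)$ is continuous at affinely independent $k$-tuples in the closed ball, and these have probability one. □

**PROPOSITION 3.3.** *Let $\mu_*=\mathcal B_{n,h}$, with $h\ge n/2$ and $D=k(h+b-1)>0$. Then $J(\delta_x,\mu_*[k])=u(\|x\|^2)$, where $u(0)$ is finite and*

$$u(t)=u(0)+C\int_0^tf(s)\,ds,\qquad f(s)=E(1-sB)_+^{D-1}.\tag{3.2}$$

*Here $B\sim\mathrm{Beta}(1-b,\,n/2+b)$, $C=AD/n$, and*

$$A=\left(\frac{\Gamma(h)}{\Gamma(h+b)}\right)^k\prod_{j=m}^n\frac{\Gamma(j/2+b)}{\Gamma(j/2)}.\tag{3.3}$$

*For $\beta\ne0$ and $0\le t\le1$, in terms of the Gauss hypergeometric function,*

$$\beta u(t)=A\,F(-D,-b;n/2;t).\tag{3.4}$$

PROOF. The variable $\Delta(0,X_1,\dots,X_k)$ is the product of the distances from $X_i$ to the linear span of $X_1,\dots,X_{i-1}$. These distances are independent, and they are distributed as the norms of $\mathcal B_{j,h}$ vectors, $j=n,\dots,m$. Hence $E\Delta(0,X_1,\dots,X_k)^\beta=A$, and $u(0)$ is finite.

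For $k=1$, (3.2) is Lemma 3.1. For $k\ge2$, use

$$\Delta(x,X_1,\dots,X_k)=\Delta(X_1,\dots,X_k)\,\|\Pi_Hx-P\|.\tag{3.5}$$

By Lemma 3.2, weighting by $\Delta(X_1,\dots,X_k)^\beta$ leaves $H$ uniform and replaces $P$ by $P'\sim\mathcal B_{m,c}$, where

$$c=k(h-1)+1+(k-1)b=D+1-b.$$

This is a proper law, because $c-m/2\ge(k-1)(n+\beta-1)/2>0$. Taking $x=0$ shows that the total weight is $A/E\|P'\|^\beta$.

With $t=\|x\|^2$ we have $\|\Pi_Hx\|^2=t\tau$, where $\tau\sim\mathrm{Beta}(m/2,(k-1)/2)$. Lemma 3.1 now gives

$$u(t)-u(0)=\frac{AD}m\int_0^tE\big[\tau(1-s\tau B_m)_+^{D-1}\big]\,ds,$$

with $\tau$ and $B_m$ independent. We have $E\tau=m/n$, and the size-biased law of $\tau$ is $\mathrm{Beta}(m/2+1,(k-1)/2)$. The product of such a variable with $B_m$ has law $\mathrm{Beta}(1-b,n/2+b)$. This proves (3.2).

For $s<1$, Euler's integral gives $f(s)=F(1-D,1-b;n/2+1;s)$. Integrating yields (3.4). □

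Since $u$ is continuous, $J(\mu_*)=\int u(\|x\|^2)\,d\mu_*$ is finite. For $\beta\neq0$, integrate (3.4) term by term, using $E\|X\|^{2j}=(n/2)_j/(h)_j$. Gauss's summation formula gives

$$V(\mu_*)^\beta=A\,F(-D,-b;h;1)=A\,\frac{\Gamma(h)\Gamma(h+b+D)}{\Gamma(h+b)\Gamma(h+D)}.\tag{3.6}$$

The value at $\beta=0$ follows from the continuity of power means.

The following criterion plays the part of Theorem 3.1 in Buja et al. (1994).

**THEOREM 3.4.** *Let $\mu_*$ and $u$ be as in Proposition 3.3, and let $q>\max(\beta,0)$. Suppose that for some $\alpha\in\mathbb R$ and $\lambda>0$,*

$$u(\|x\|^2)\le\alpha+\lambda\|x\|^q,\qquad x\in\mathbb R^n,\tag{3.7}$$

*with equality on the support of $\mu_*$ and strict inequality for $\|x\|>1$. Then $\mu_*$ is the unique maximizer of $V$ among laws $\mu$ with $\int\|x\|^q\,d\mu\le\int\|x\|^q\,d\mu_*$.*

PROOF. Integrating (3.7) gives

$$J(\mu,\mu_*[k])\le J(\mu_*),\tag{3.8}$$

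and equality forces $\mu$ to be carried by the closed unit ball. Put $\nu=\mu-\mu_*$.

If $k=1$ and $J(\mu)>-\infty$, then $J(\mu)=2J(\mu,\mu_*)-J(\mu_*)+J(\nu,\nu)$. Lemma 2.1 finishes the proof.

Let $k\ge2$, and apply Theorem 2.3 with $\mu'=\mu_*$. Then $a_0>0$, and (3.8) says $a_1\le a_0$. By (2.1),

$$a_0^k\,a_{k+1}\le a_1^{k+1}\le a_0^{k+1},$$

so $V(\mu)\le V(\mu_*)$.

Suppose equality holds. Then $a_1=a_0$, so $\mu$ is carried by the closed unit ball. The second inequality in (2.1) gives $a_2\ge a_0$, and the first gives $a_2\le a_0$. Hence

$$J(\nu,\mu_*[k])=0,\qquad J(\nu,\nu,\mu_*[k-1])=0,\tag{3.9}$$

and both integrals converge absolutely. We show in Section 7 that these conditions imply $\nu=0$. □

## 4. The case $n+\beta\ge2+2/k$

Take $h=n/2$, so that $\mu_*=\sigma$ and $D=k(n+\beta-2)/2\ge1$. The function $f$ in (3.2) is then positive, continuous and nonincreasing. Also $f(t)<f(1)$ for $t>1$, since $B$ has a positive density on $(0,1)$. Therefore

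$$u(t)\le u(1)+Cf(1)(t-1),\qquad t\ge0,$$

with equality at $t=1$ and strict inequality for $t>1$. Theorem 3.4 with $q=2$ proves Theorem 1.1(i), and (3.6) gives (1.3). □

## 5. The case $n+\beta<2+2/k$

Take $h=1+1/k-b$. The hypothesis says precisely that $h>n/2$, and this choice makes $D=1$. Thus $f(t)=\Pr(B<1/t)$, which equals $1$ for $t\le1$ and is less than $1$ for $t>1$. Therefore

$$u(t)\le u(0)+Ct,\qquad t\geq 0,$$

with equality exactly when $t\le1$. By Theorem 3.4, $\mathcal B_{n,h}$ is the unique maximizer subject to $E\|X\|^2\le n/(2h)$.

Dilation by $R$ turns this constraint into $E\|X\|^2\le1$ and multiplies $V$ by $R^k$. This proves Theorem 1.1(ii), and (3.6) again gives (1.3). □

## 6. The case of a general moment

We prove Theorem 1.2. Take $\mu_*=\sigma$, and put $p=N/2>0$, so that $D=kp$. The density of $B$ is proportional to $y^{-b}(1-y)^p$. For $t\ge1$, a change of variable gives

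$$f(t)=\text{const}\cdot t^{b-1}K(1/t),\qquad K(\omega)=\int_0^1s^{-b}(1-s)^{D-1}(1-\omega s)^p\,ds .\tag{6.1}$$

Together with monotone convergence as $t\uparrow1$, this shows that $f$ is positive and continuous on $[0,\infty)$.

Let $\Phi(t)=u(t)-\lambda t^{q/2}$, where $\lambda=2Cf(1)/q$. Then

$$\Phi'(t)=Ct^{q/2-1}\big(g(t)-g(1)\big),\qquad g(t)=t^{1-q/2}f(t).\tag{6.2}$$

Define

$$q_0=\frac{2f(1)}{\int_0^1f(s)\,ds},\qquad q_1=2+\frac{2f'(1-)}{f(1)} .$$

Thus $\Phi(0)\le\Phi(1)$ if and only if $q\ge q_0$, and $\Phi''(1-)\le0$ if and only if $q\ge q_1$.

For $\beta\ne0$, (3.4) and Gauss's formula give $u(1)=\Lambda u(0)$ and $u'(1)=u(1)\,bk/(k+1)$. So $q_0$ is the first expression in (1.4). This extends to $\beta=0$ by continuity. Evaluating beta integrals gives

$$\frac{f'(1-)}{f(1)}=\frac{(1-b)(1-D)}{p+D-1}\qquad\text{if }p+D>1,\tag{6.3}$$

while $f'(1-)=+\infty$ if $p+D\le1$. So $q_1$ is given by the second and third lines of (1.4) in the respective ranges.

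*Necessity.* Suppose that $\sigma$ is a maximizer. Let $\eta$ be a law with bounded density, compact support and $\int\|x\|^q\,d\eta\le1$. It is bounded by a multiple of a dilate of $\mathcal B_{n,n/2+1}$, so $J(\eta)$ is finite by Proposition 3.3. The mixed terms $J(\eta[j],\sigma[k+1-j])$ are finite as well, by (2.1) if $k\ge2$ and by Proposition 3.3 if $k=1$.

Differentiating $J((1-\varepsilon)\sigma+\varepsilon\eta)$ at $\varepsilon=0$ gives

$$\int u(\|x\|^2)\,d\eta\le u(1).$$

By shrinking and smoothing, this holds for every compactly supported $\eta$ that satisfies the constraint. Take $\eta$ with $q$th moment equal to $1$, carried by two spheres of squared radii $t<1<t'$, and let $t'\downarrow1$. We obtain $\Phi(t)\le\Phi(1)$ for $0\le t<1$. Since $\Phi'(1)=0$, it follows that $q\ge\max(q_0,q_1)\ge q_*$.

*Sufficiency.* By Theorem 3.4, it is enough to show that $\Phi\le\Phi(1)$, with strict inequality on $(1,\infty)$.

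First let $D\ge1$ and $q\ge q_0$. We have

$$f(e^s)=\text{const}\int(1-e^{s+y})_+^{D-1}\,e^{(1-b)y}\,(1-e^y)_+^p\,dy .$$

The integrand is log-concave in $(s,y)$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $\log g$ is concave in $\log t$. Hence $I=\{t>0:g(t)\ge g(1)\}$ is an interval.

Since $\Phi(0)\le\Phi(1)$, (6.2) shows that $I$ contains a point less than $1$. If it also contained a point greater than $1$, concavity would make $g$ constant near $1$. This is impossible: by (6.1), $g$ is positive and analytic on $(1,\infty)$, and it tends to $0$ because $q>\beta$. So $I$ has right endpoint $1$. On $[0,1]$, the function $\Phi$ therefore attains its maximum at an endpoint, and on $[1,\infty)$ it is strictly decreasing. This is what we need.

Now let $D<1$, $p+D>1$ and $q\ge q_1$. Then $0<p<1$. On $[0,1)$ the Taylor coefficients of $f$ are positive, so $tf'(t)/f(t)$ increases to $q_1/2-1$. For $t>1$ and $\omega=1/t$, (6.1) gives

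$$\frac{tf'(t)}{f(t)}=b-1+\frac{-\omega K'(\omega)}{K(\omega)} .$$

The function $K$ is positive and decreasing. Since $p<1$, the function $-\omega K'(\omega)$ is positive and strictly increasing. The right side is therefore strictly less than its value at $\omega=1$, which by (6.3) is

$$b-1+\frac{p(1-b)}{p+D-1}=\frac{q_1}2-1 .$$

So $g$ is strictly decreasing on $(0,\infty)$. By (6.2), $\Phi$ has its only maximum at $t=1$. □

## 7. Proof of the equality case

Let $k\ge2$, let $\mu_*$ be as in Proposition 3.3, and let $\mu$ be carried by the closed unit ball. Suppose that $\nu=\mu-\mu_*$ satisfies (3.9), with absolute convergence. We must show that $\nu=0$. The first step is to prove

$$J(\nu,\delta_{x_1},\dots,\delta_{x_k})=0\qquad\text{for }\mu_*^{\otimes k}\text{-almost every }(x_1,\dots,x_k).\tag{7.1}$$

*The case $\beta>0$.* For a list $z$ of $j\le k-1$ points in the support of $\mu_*$, put

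$$Q_z=J(\cdot,\cdot,\delta_z,\mu_*[k-1-j]),$$

a bilinear form on compactly supported signed measures. If the points of $z$ are affinely dependent, then $Q_z=0$. Otherwise $Q_z(\mu_*,\mu_*)>0$, because $\mu_*$ charges no hyperplane. In both cases, by (2.2), $Q_z$ is negative semidefinite on $\{\eta:Q_z(\eta,\mu_*)=0\}$. The Cauchy–Schwarz inequality on that subspace yields

$$Q_z(\nu,\mu_*)=Q_z(\nu,\nu)=0\quad\Longrightarrow\quad Q_z(\nu,\cdot)=0 .\tag{7.2}$$

By (3.9), the hypothesis of (7.2) holds for the empty list. Suppose it holds for a list $z$ of length $j<k-1$. For every $x$ in the support of $\mu_*$,

$$Q_{z,x}(\nu,\mu_*)=Q_z(\nu,\delta_x)=0,$$

and hence $Q_{z,x}(\nu,\nu)\le0$. This last quantity is continuous in $x$, and its $\mu_*$-integral is $Q_z(\nu,\nu)=0$. So it vanishes on the support of $\mu_*$, and the hypothesis of (7.2) holds for $(z,x)$. By induction we reach $j=k-1$, where (7.2) gives (7.1).

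*The case $\beta\le0$.* For $\mu_*^{\otimes(k-1)}$-almost every $z$, the points of $z$ are affinely independent and $J(\nu,\nu,\delta_z)$ converges absolutely. In particular, $|\nu|$ does not charge their affine hull. By (2.3) with $\varepsilon=0$, the function $w(r)$ is $|\nu|$-integrable. Dominated convergence then justifies (2.4) and (2.5) with $\varepsilon=0$ and $\nu'=\nu$.

These formulas show that $J(\nu,\nu,\delta_z)\le0$. Its integral over $z$ is zero by (3.9). So for almost every $z$ we have $T_j(\nu)=0$ for all $j\ge0$; when $\beta=j=0$, this just says that $\nu$ has total mass zero.

For almost every $(x,z)$ the integral $J(\nu,\delta_x,\delta_z)$ also converges absolutely, so the same expansions hold with $\nu'=\delta_x$. If $\beta<0$, (2.4) gives (7.1). If $\beta=0$, (2.5) shows that $J(\nu,\delta_x,\delta_z)$ almost surely does not depend on $x$. By symmetry it depends on none of its $k$ points, and so it is almost surely constant. Its mean is zero by (3.9), which proves (7.1).

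*Conclusion.* Let $\mu^H$ and $\mu_*^H$ be the projections of $\mu$ and $\mu_*$ onto an $m$-dimensional subspace $H$. For $y\in H$, define their potentials

$$\varphi(y)=\int w(\|y-y'\|)\,d\mu^H(y'),\qquad\varphi_*(y)=\int w(\|y-y'\|)\,d\mu_*^H(y').$$

By (7.1), (3.5) and Lemma 3.2, for almost every $H$ we have $\varphi=\varphi_*$ Lebesgue-almost everywhere in the unit ball of $H$. Fix such an $H$.

The law $\mu_*^H=\mathcal B_{m,h}$ has a density, since $h>m/2$. Its potential $\varphi_*$ is continuous, by Lemma 3.1 with $h+b-1>0$ in place of $D$. As $\varphi$ is upper semicontinuous, $\varphi\ge\varphi_*$ on the closed unit ball. Therefore

$$\int\varphi\,d\mu^H\ \ge\ \int\varphi_*\,d\mu^H=\int\varphi\,d\mu_*^H=\int\varphi_*\,d\mu_*^H ,$$

and all these integrals are finite. It follows that $\nu^H=\mu^H-\mu_*^H$ satisfies

$$\iint w(\|y-y'\|)\,d\nu^H(y)\,d\nu^H(y')\ge0 .$$

Lemma 2.1 gives $\nu^H=0$. Thus the Fourier transform of $\nu$ vanishes on almost every $m$-dimensional subspace, and by continuity it vanishes everywhere. Hence $\nu=0$, which completes the proofs of Theorems 3.4, 1.1 and 1.2. □

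## REFERENCES

ANARI, N., LIU, K., OVEIS GHARAN, S. and VINZANT, C. (2019). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. arXiv:1811.01816.

BILYK, D., FERIZOVIĆ, D., GLAZYRIN, A., MATZKE, R. W., PARK, J. and VLASIUK, O. (2022). Potential theory with multivariate kernels. *Math. Z.* **301** 2907–2935.

BILYK, D., FERIZOVIĆ, D., GLAZYRIN, A., MATZKE, R. W., PARK, J. and VLASIUK, O. (2023). Optimal measures for multivariate geometric potentials. arXiv:2303.14258.

BRÄNDÉN, P. and HUH, J. (2020). Lorentzian polynomials. *Ann. of Math.* **192** 821–891.

BREIDING, P., BÜRGISSER, P., LERARIO, A. and MATHIS, L. (2022). The zonoid algebra, generalized mixed volumes, and random determinants. *Adv. Math.* **402** 108361.

BUJA, A., LOGAN, B. F., REEDS, J. A. and SHEPP, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* **22** 406–438.

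BYUN, S.-S., FORRESTER, P. J., MAJUMDAR, S. N. and SCHEHR, G. (2026). Equilibrium measures for higher dimensional rotationally symmetric Riesz gases. arXiv:2602.03047.

CAFFARELLI, L. A. and VÁZQUEZ, J. L. (2011). Asymptotic behaviour of a porous medium equation with fractional diffusion. *Discrete Contin. Dyn. Syst.* **29** 1393–1404.

CARRILLO, J. A. and SHU, R. (2023). From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials. *Calc. Var. Partial Differential Equations* **62** 28.

CHAFAÏ, D., MATZKE, R. W., SAFF, E. B., VU, M. Q. H. and WOMERSLEY, R. S. (2024). Riesz energy with a radial external field: When is the equilibrium support a sphere? arXiv:2405.00120.

FRANK, R. L. (2022). Minimizers for a one-dimensional interaction energy. *Nonlinear Anal.* **216** 112691.

FRANK, R. L., MATEU, J., MORA, M. G., RONDI, L., SCARDIA, L. and VERDERA, J. (2025). Explicit minimisers for anisotropic Riesz energies. arXiv:2504.11644.

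FRANK, R. L. and MATZKE, R. W. (2023). Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769.

KOSHEVOY, G. and MOSLER, K. (1997). Multivariate Gini indices. *J. Multivariate Anal.* **60** 252–276.

MATTNER, L. (1993). Extremal problems for probability distributions: A general method and some examples. In *Stochastic Inequalities* (M. Shaked and Y. L. Tong, eds.) 274–283. IMS, Hayward, CA.

MILES, R. E. (1971). Isotropic random simplices. *Adv. in Appl. Probab.* **3** 353–382.

OJA, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

OPPENHEIM, I. (2018). Local spectral expansion approach to high dimensional expanders part I: Descent of spectral gaps. *Discrete Comput. Geom.* **59** 293–330.

PLACKETT, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika* **34** 120–122.

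PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

PRONZATO, L., WYNN, H. P. and ZHIGLJAVSKY, A. (2016). Extremal measures maximizing functionals based on simplicial volumes. *Statist. Papers* **57** 1059–1075.

RUBEN, H. and MILES, R. E. (1980). A canonical decomposition of the probability measure of sets of isotropic random points in $\mathbb R^n$. *J. Multivariate Anal.* **10** 1–18.

SCHNEIDER, R. and WEIL, W. (2008). *Stochastic and Integral Geometry.* Springer, Berlin.

SHENFELD, Y. and VAN HANDEL, R. (2019). Mixed volumes and the Bochner method. *Proc. Amer. Math. Soc.* **147** 5385–5402.

SHU, R. (2025). A family of explicit minimizers for interaction energies. arXiv:2501.14666.
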